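# Two scaled diffusions are not enough: tight lower bounds for exactly optimal visual search at generic costs of time

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer looking for a target among $M$ items must turn $M$ streams of evidence into one decision. How much of this evidence can be pooled without giving up the best trade-off between speed and accuracy? Chen and Perona conjectured that, for Gaussian input, two scaled softmax statistics suffice at any set-size. Working in continuous time, we show that the conjecture fails for every $M\ge2$ and every cost of time. We then prove that the optimal decision surfaces satisfy no algebraic partial differential equation. This holds for all but countably many costs when the drift-rates are equal, and for almost all parameters otherwise. For these parameters and $M\ge3$, a smooth, non-degenerate statistic whose threshold implements either surface needs $M$ pooled signals. Any finite network computing such a statistic must contain a nonlinearity with at least $M-1$ separate arguments. Both bounds are attained. With merely continuous pooling and an arbitrary readout, $M-2$ signals are still needed to recover the optimal action. The results concern exact optimality and do not say that the loss from pooling is large.

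## Introduction

Models of visual search usually have two stages. Each display location accumulates its own evidence, and a central stage pools the results and compares them with a threshold. Pooling is attractive because the central stage then stays small as the scene becomes more cluttered. Chen and Perona [1] proposed that it costs nothing. They conjectured that the ideal observer thresholds two scaled log likelihood ratios, and noted that cortex could then carry out the optimal computation. Their evidence was a close numerical fit for two locations. The problem is revisited in [2].

Earlier rigorous work is of two kinds. The first is asymptotic. Lorden [3] and Fellouris and Tartakovsky [4] proved that tests built from a few likelihood ratio statistics are nearly optimal when the hypotheses are fixed and errors become rare. The second describes exact solutions of related Brownian problems. Ernst, Peskir and Zhou [5] characterize the boundaries for identifying a drifting coordinate, and Ekström and Wang [6] prove concavity properties for independent drifts. Neither kind says how complicated an exactly optimal rule has to be.

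We answer this question in three steps. First, we disprove the conjecture at every cost of time. Second, we show that at generic parameters the optimal surfaces obey no algebraic differential equation. Third, we deduce tight lower bounds on the smooth circuits that implement them. At these parameters, and with three or more locations, the conjecture cannot be repaired by other smooth pooling nonlinearities, by extra layers, or by time-varying thresholds.

The passage from differential equations to circuits is the counting argument of Hilbert and Ostrowski [7]. Lower bounds on real-valued summaries appear in Abelson [8] and, for sum pooling, in Wagstaff et al. [9]. Those results concern explicitly given functions. Our surfaces are known only as free boundaries, and they cannot be chosen to be hard. The main work is to expose their complexity, which we do through the Taylor series at states where a single location remains plausible.

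## Results

### The ideal observer

#### Review of the search problem

We use the model of [1] in continuous time. Location $l$ has drift-rate $\pm\mu_l$, with $\mu_l>0$, and we set $\sigma_l=2\mu_l$. When the target is absent ($C=0$), the local log likelihood ratios $Z_l(t)$ are independent Brownian motions started at $0$, with drift $-\sigma_l^2/2$ and variance rate $\sigma_l^2$. When it is present ($C=1$), the drift changes sign at one uniformly chosen location. A strategy with response time $T$ and decision $D$ has

$$\text{Risk}=\sum_{C=0}^1\big(P_C(D\ne C)+c\,\mathbb E_C[T]\big),$$

where $c>0$ is the cost of time. Write

$$x_l=e^{Z_l}/M,\qquad s=\sum_l x_l,\qquad w=(Z_2-Z_1,\dots,Z_M-Z_1).$$

Thus $s$ is the global likelihood ratio. The ideal observer waits while $s_-(w)<s<s_+(w)$, for two real-analytic functions $s_\pm$ (Methods 1.1 and 1.3). It reports absence on the surface $\Sigma_-=\{s=s_-(w)\}$ and presence on $\Sigma_+=\{s=s_+(w)\}$.

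#### Review of the conjectured strategy

A *threshold strategy* consists of continuous statistics $S_\pm(Z)$ and continuous thresholds $\tau_\pm(t)$. It stops as soon as $S_+\ge\tau_+(t)$, reporting presence, or $S_-\le\tau_-(t)$, reporting absence. For equal drift-rates, Conjecture 1 of [1] asserts that some threshold strategy is optimal whose statistics are the *scaled diffusions*

$$S_\pm=\frac1{a_\pm}\log\sum_l x_l^{a_\pm}.$$

The choices $a_\pm=1$ and $a_\pm=\infty$ give the SPRT and Hardmax.

### Optimality analysis of scaled diffusions

**Proposition 1.** *Let $M\ge2$ and $c>0$, and let the drift-rates be equal. No threshold strategy is optimal if $S_+$ is a scaled diffusion, whatever the scale $a_+\in(-\infty,\infty]\setminus\{0\}$.*

The conjecture is therefore false. So is its extension to non-uniform drift-rates, which contains it as a special case. The proof (Methods 1.2) uses the particular shape of the softmax. The remaining results do not.

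### Lower bounds for general decision strategies

#### The optimal surfaces obey no algebraic differential equation

**Theorem 2.** *Fix $M\ge2$. The following holds for all but countably many values of $c/\mu^2$ when all drift-rates equal $\mu$, and for Lebesgue-almost all $(c,\mu_1,\dots,\mu_M)$ in general.*

*For any numbering of the locations, each of $\Sigma_\pm$ is a smooth graph $x_1=f(y)$, $y=(x_2,\dots,x_M)$, near every point of a dense open subset. No such local graph satisfies an identity*

$$P\big(y,(\partial^\gamma f(y))_{|\gamma|\le N}\big)=0$$

*in which $P$ is a nonzero polynomial with integer coefficients.*

We call the parameters *generic* when this conclusion holds.

The idea is as follows. When time is expensive, the surfaces have Taylor expansions of high order at $y=0$. The coefficient of $y^\alpha$ depends on the single-location threshold $\tau$ through an oscillation of frequency

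$$\sqrt{4n_\alpha-1},\qquad n_\alpha=\sum_l\alpha_l(\alpha_l-1).$$

When $4n_\alpha-1$ is squarefree, this frequency is rationally independent of all smaller ones. A differential equation would express such a coefficient through coefficients of smaller frequency, which is impossible. Analyticity then carries the conclusion from expensive time to generic parameters.

#### Networks

A *network* is a finite feedforward circuit with inputs $Z_1,\dots,Z_M$. Each unit computes either an affine combination of any number of earlier values, or an arbitrary $C^\infty$ function of some earlier values. The *arity* of the network is the largest number of arguments of a unit of the second kind.

Scaled diffusions have arity one. So do the statistics in Extension 2 of [1], and all sigmoid networks. Multiplying or dividing two signals requires arity at most two. We call a statistic *non-flat* at a point if some derivative of positive order is nonzero there. A nonconstant analytic statistic on $\mathbb R^M$ is non-flat everywhere.

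**Theorem 3.** *Let $M\ge3$ and let the parameters be generic. Suppose that a threshold strategy is optimal, and that one of its statistics $S_\pm$ is computed by a network and is non-flat at some point of the corresponding surface $\Sigma_\pm$. Then the network has arity at least $M-1$. Arity $M-1$ is sufficient.*

Depth and width are unrestricted, and the units may be tailored to the parameters. Some smoothness is needed, since continuous units of arity one reproduce every continuous function on a cube [10]. For $M=2$ arity one is enough, so this obstruction cannot be seen in the two-location computations of [1].

#### Pooled signals

A *pool* is a sum $F(Z)=\sum_l g_l(Z_l)$. Each scaled diffusion is a function of one pool.

**Corollary 4.** *Let $M\ge3$ and let the parameters be generic. Suppose that a statistic of an optimal threshold strategy has the form $S=\psi(F_1,\dots,F_k)$, with smooth pools and smooth $\psi$, and that $\nabla S\ne0$ at some point of the corresponding surface. Then $k\ge M$.*

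The bound is attained by not pooling at all, that is, by $F_j=Z_j$. For equal drift-rates the $M$ scaled diffusions with $a=1,\dots,M$ also determine the optimal action, because power sums determine $x$ up to permutation.

Almost the same bound holds without smoothness.

**Theorem 5.** *Let $M\ge3$ and let the parameters be generic. Let $I$ be any set of $M-2$ locations, and let $F:\mathbb R^I\to\mathbb R^{M-3}$ be any continuous summary of their evidence. There are two states that agree outside $I$ and have the same summary, such that the ideal observer waits at one and stops at the other. In particular, the optimal action is not a function of $M-3$ continuous pools.*

## Discussion

We have determined how far the conjectured strategy is from an exact description of the ideal observer. It uses one pool for each surface. At generic parameters and for $M\ge3$, a smooth non-degenerate description needs $M$ pools, and its nonlinearity cannot be broken into pieces with fewer than $M-1$ arguments. A circuit made of sums, smooth activation functions and gain control can therefore only approximate the optimal strategy. Good approximations do exist, as the simulations in [1] and the asymptotic results in [3,4] show.

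Three questions remain open. First, we do not know whether the exceptional set in Theorem 2 is empty, and our proof does not certify any particular cost as generic. Proposition 1 has no exceptional set. Second, we show that the excess risk of the smooth strategies above is positive, but we do not bound its size. Third, for continuous pools a gap remains between $M-2$ and $M$.

## 1 Methods

Throughout, $d=M-1$ and $\theta=x/s$. The vector $\theta$ depends only on $w$. We write $C_b^\infty$ for smooth functions whose derivatives of every order, including order zero, are bounded.

### 1.1 Shape of the decision surfaces

Under $P_0$ the process $x(t)$ has generator

$$\mathcal L=\tfrac12\sum_l\sigma_l^2x_l^2\partial_{x_l}^2=\tfrac12\sum_l\sigma_l^2(\partial_{Z_l}^2-\partial_{Z_l}).$$

After a change of measure, the lowest risk from a state $x\in[0,\infty)^M$ is

$$R(x)=\inf_T\mathbb E_0\Big[c\int_0^T(1+s(t))\,dt+G(x(T))\Big],\qquad G=\min(1,s).$$

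The terminal loss is $1$ for $D=1$ and $s$ for $D=0$. Bounded stopping times suffice, so $R$ is an infimum of affine functions. It is therefore concave and upper semicontinuous, and hence continuous on the closed orthant [11, Theorem 10.2]. The stopping regions $\mathcal D_-=\{R=s\}$ and $\mathcal D_+=\{R=1\}$ are closed and convex. Let $\mathcal W$ be the rest of the open orthant.

**Location of the waiting region.** On the $l$-th axis we have the classical one-location problem [12]. Its waiting interval is $(e^{-\tau_l},e^{\tau_l})$, where

$$\tau_l+\sinh\tau_l=\sigma_l^2/(4c).$$

Let $\tau=\max_l\tau_l$. By convexity, $\{s\le e^{-\tau}\}\subset\mathcal D_-$ and $\{s\ge e^\tau\}\subset\mathcal D_+$.

From a state with $|s-1|\le\epsilon/4$, consider waiting until $|s-1|=\epsilon$. The martingale $s$ has quadratic variation rate at least $s^2\min_l\sigma_l^2/M$, so this takes expected time $O(\epsilon^2)$. It lowers the expected terminal loss by at least $3\epsilon/8$. Hence $\mathcal W$ contains a fixed band around $s=1$. It follows that $\mathcal W=\{s_-(w)<s<s_+(w)\}$, with $s_\pm$ bounded away from $0$, $1$ and $\infty$.

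As a function of $\theta$, the reciprocal $1/s_-$ is convex and $1/s_+$ is concave, and both are bounded. Since $|\partial_{w_l}\theta_j|\le\theta_j$, the points $\theta\pm\partial_{w_l}\theta$ lie in the simplex. Convexity then bounds the derivatives of $1/s_\pm$ in $w$ by their oscillation. So in $Z$-space, $\Sigma_\pm$ are globally Lipschitz graphs in the direction $\mathbf 1=(1,\dots,1)$.

**Regularity.** We use two standard results.

*Optimal stopping* [12,13]. The exit time $T^*$ from $\mathcal W$ is optimal, so $\mathbb E_0T^*\le1/c$. On the open orthant $R$ is locally $C^{1,1}$, and

$$\mathcal LR=-c(1+s)\mathbf 1_{\mathcal W}\quad\text{a.e.}\tag{1}$$

*Lipschitz free boundaries.* Let $u\ge0$ be a $C^{1,1}$ solution of $\mathcal Lu=g\mathbf 1_{\{u>0\}}$ in a ball of $Z$-space, with $g$ smooth and $g\ge g_0>0$. Suppose $\{u>0\}$ is one side of a Lipschitz graph through the centre. Then, in a smaller ball, the graph is smooth and $u$ is smooth up to it. The smaller radius and all derivative bounds depend only on $\mathcal L$, the original radius, $g_0$, $\sup u$, the Lipschitz constant, and bounds on $g$ and its derivatives. The $C^{1,\alpha}$ estimate is in [14,15] and the higher estimates are in [16,17]. (Rescaling the coordinates and multiplying $u$ by an exponential reduces $\mathcal L$ to the Laplacian, with a Lipschitz right-hand side.)

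Apply the second result to $u=G-R$ and $g=c(1+s)$, in balls of a fixed radius centred on $\Sigma_\pm$ that avoid $s=1$. Together with interior estimates, this gives $s_\pm\in C_b^\infty(\mathbb R^d)$ and $R\in C_b^\infty(\overline{\mathcal W})$ in the variables $Z$.

**Strict concavity along rays.** Put $\kappa=-s^2R_{ss}$, with derivatives taken at fixed $w$. The operator $s\partial_s=\sum_l\partial_{Z_l}$ commutes with $\mathcal L$, so (1) gives $\mathcal L\kappa=0$ in $\mathcal W$.

On $\Sigma_\pm$ both $u$ and $\nabla u$ vanish. The Hessian of $u$ is therefore a multiple of $\nu\nu^{\mathsf T}$, where $\nu$ is the unit normal in $Z$-space. This gives

$$\kappa=\frac{2c(1+s)(\nu\cdot\mathbf 1)^2}{\sum_l\sigma_l^2\nu_l^2}\quad\text{on }\Sigma_\pm.\tag{2}$$

The Lipschitz bound makes this at least some $\kappa_0>0$. Since $\kappa$ is bounded, $\kappa=\mathbb E_0\,\kappa(x(T^*))\ge\kappa_0$ throughout $\mathcal W$.

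### 1.2 Threshold strategies and the proof of Proposition 1

**Lemma 6.** *If a threshold strategy is optimal, then $S_+$ is constant on $\Sigma_+$ and $S_-$ is constant on $\Sigma_-$.*

*Proof.* By (1) and Itô's formula, the excess risk of a strategy of finite risk is

$$\mathbb E_0\Big[c\int_0^T(1+s)\mathbf 1_{\{x\notin\mathcal W\}}dt\Big]+\mathbb E_0\big[\text{terminal loss}-R(x(T))\big].$$

Both terms are nonnegative. The second vanishes only if $T\ge T^*$ and the decision matches the stopping region. The first vanishes only if $T\le T^*$, because a path started on a smooth surface immediately enters the interior of the stopping region.

An optimal strategy therefore stops at $T^*>0$. On exit through $\Sigma_+$, continuity of paths gives $S_+(Z(T^*))=\tau_+(T^*)$. The region $\mathcal W$ is connected and contains the initial state. By the support theorem, the exit point and time are arbitrarily close to any given element of $\Sigma_+\times(0,\infty)$ with positive probability. Hence $S_+(Z)=\tau_+(t)$ on this whole set. The same argument applies to $\Sigma_-$. ∎

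*Proof of Proposition 1.* Suppose the strategy is optimal, and put $a=a_+$ and $B=e^\tau$. Each ray in the open orthant meets $\Sigma_+$ once. By Lemma 6, $\Sigma_+$ is then a whole level set $\{\|x\|_a=B'\}$, where $\|x\|_a=(\sum_l x_l^a)^{1/a}$.

Since $s\le B$ on $\Sigma_+$, we must have $a>0$ and $B'\le B$. Since $\mathcal D_+$ is closed and meets the first axis in $[B,\infty)$, we have $B'=B$. If $a>1$, the level set contains points with $s>B$, which is impossible. Let $R_1$ denote the one-location value function.

Suppose $a=1$. Concavity and symmetry give $R(x)\ge R_1(s)$. At a point of $\Sigma_+=\{s=B\}$, the two functions have the same value and slope along the ray. But (2) gives

$$R_{ss}=-\frac{2c(1+B)}{\sigma^2\sum_l x_l^2}<-\frac{2c(1+B)}{\sigma^2B^2}=R_1''(B-).$$

So $R<R_1(s)$ just inside $\mathcal W$, a contradiction.

Suppose $0<a<1$. Take $x_1=B-\delta$ and $x_2=\dots=x_M=p/d$. Run the optimal one-location test on location 1 and ignore the others. The risk is

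$$R_1(B-\delta)+p\big(c\,\mathbb E_0T+P_0(D=0)\big)\le1-k\delta^2+Kp\delta$$

for small $\delta$, with constants $k,K>0$. Here we used $R_1''(B-)<0$, and the fact that the bracket is a smooth function of $x_1$ vanishing at $B$. With $p=k\delta/(2K)$ we obtain $x\notin\mathcal D_+$. Yet $\|x\|_a>B$ for small $\delta$, because $a<1$. This is again a contradiction. ∎

### 1.3 Analytic dependence on the parameters

We fix the domain by a partial Legendre transform, as in [16], and use the translation device of [18]. Differentiability of free boundaries in parameters is studied in [19].

The slope $q=R_s$ decreases from $1$ on $\Sigma_-$ to $0$ on $\Sigma_+$. Because $\kappa\ge\kappa_0$, the pair $(q,w)$ is a system of coordinates on $\overline{\mathcal W}$ with range $\Omega=[0,1]\times\mathbb R^d$. The change of coordinates and its inverse have bounded derivatives of all positive orders. Set $U(q,w)=R-qs$. Then $U\in C_b^\infty(\Omega)$, $U(0,w)=1$, $U(1,w)=0$, and

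$$s=-U_q,\quad R_{w_i}=U_{w_i},\quad R_{ss}=-\frac1{U_{qq}},$$

$$R_{sw_i}=-\frac{U_{qw_i}}{U_{qq}},\quad R_{w_iw_j}=U_{w_iw_j}-\frac{U_{qw_i}U_{qw_j}}{U_{qq}}.$$

Both $-U_q$ and $U_{qq}$ are bounded below by positive constants. In the variables $(s,w)$, the coefficients of $\mathcal L$ are polynomials in $s,\theta,\sigma$. So $\mathcal LR+c(1+s)=0$ becomes

$$\mathcal F(q,\theta(w),DU,D^2U;c,\sigma)=0\quad\text{on }\Omega,\tag{3}$$

where $\mathcal F$ is a polynomial in its arguments and $1/U_{qq}$.

The linearization of (3) at $U$ is $\mathcal L$ itself, written in the coordinates $(q,w)$. To see this, note that $R$ is the critical value in $q$ of $U+qs$. A variation $v$ of $U$ therefore produces the variation $v(q(s,w),w)$ of $R$. The accompanying shift of $s$ contributes nothing, since $\mathcal LR+c(1+s)$ vanishes identically.

This linear operator is uniformly elliptic, has $C_b^\infty$ coefficients, and has no zeroth-order term. A bounded solution of $\mathcal Lv=g$ with zero boundary values satisfies

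$$v=-\mathbb E_0\int_0^{T^*}g\,dt.\tag{4}$$

By (4), the bound $\mathbb E_0T^*\le1/c$ and Schauder theory, $\mathcal L$ is an isomorphism from $\{v\in C^{2,1/2}(\Omega):v|_{\partial\Omega}=0\}$ onto $C^{1/2}(\Omega)$. The Hölder norms here are uniform over $\Omega$.

**Lemma 7.** *The functions $s_\pm(w;c,\sigma)$ are jointly real-analytic on $\mathbb R^d\times(0,\infty)^{M+1}$.*

*Proof.* Replace $\theta(w)$ by $\theta(w+h)$ in (3). The function $\theta$ is bounded and holomorphic in a complex tube around $\mathbb R^d$. The left side of (3) is thus an analytic map of $(U,h,c,\sigma)$ into the Banach algebra $C^{1/2}(\Omega)$. The analytic implicit function theorem gives solutions $U^{h,c',\sigma'}$ with the same boundary values, depending analytically on $(h,c',\sigma')$ near $(0,c,\sigma)$.

The function $\tilde U(q,w)=U^{h,c',\sigma'}(q,w-h)$ solves (3) with parameters $(c',\sigma')$. It still satisfies $\tilde U_q<0<\tilde U_{qq}$, with uniform bounds. Define

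$$\tilde R(s,w)=\min_{0\le q\le1}\big(\tilde U(q,w)+qs\big).$$

This function is bounded, locally $C^{1,1}$, and at most $G$. It is smaller than $G$ exactly on the strip $-\tilde U_q(1,w)<s<-\tilde U_q(0,w)$, where $\mathcal L\tilde R=-c'(1+s)$. Outside the strip it equals $s$ or $1$, so $\mathcal L\tilde R=0$ there.

By Itô's formula, no stopping time has risk below $\tilde R$, and the exit time from the strip attains it. Hence $\tilde R$ is the value function for $(c',\sigma')$. Therefore

$$s_-(w+h;c',\sigma')=-U_q^{h,c',\sigma'}(1,w),\qquad s_+(w+h;c',\sigma')=-U_q^{h,c',\sigma'}(0,w),$$

and both are analytic in $(h,c',\sigma')$. ∎

### 1.4 Smoothness at an axis

In Methods 1.4–1.6 the drift-rates are equal. We rescale time so that $\sigma_l=1$, and use $\tau$ as the parameter. Thus $1/(2c)=2(\tau+\sinh\tau)$, and small $\tau$ means expensive time.

**Lemma 8.** *For each $N$, the following holds when $\tau$ is small enough. Near $y=0$, the waiting region is $\{f^-(y)<x_1<f^+(y)\}$. The functions $f^\pm$, and $R$ on the closure of this region, are $C^N$ in the variables $x$ up to $y=0$. Moreover $f^\pm(0)=e^{\pm\tau}$.*

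*Proof.* Put $\eta_l=e^{w_l}=x_l/x_1$ for $l\ge2$, and let $|\beta|\le N+1$. Consider

$$\psi=\eta^\beta\big(2\tau^2-(\log s)^2\big),$$

which is nonnegative on $\mathcal W$. There $|\log s|\le\tau$, and

$$\mathcal L\psi=\eta^\beta\Big(-\sum_l\theta_l^2+O(\tau)\Big)\le-\frac{\eta^\beta}{2M}$$

for small $\tau$. The implied constant depends only on $M$ and $N$. Itô's formula gives

$$\mathbb E_0\int_0^{T^*}\eta(t)^\beta dt\le4M\tau^2\eta^\beta.\tag{5}$$

We prove by induction on $|\beta|\le N+1$ that $\partial_\eta^\beta U\in C_b^\infty(\Omega)$, where $C_b^\infty$ still refers to $(q,w)$. The case $\beta=0$ is known. We use three facts:

- The $\eta$-derivatives of $\theta$ are polynomials in $\theta$.
- We have $\partial_\eta^\beta\partial_{w_l}=(\partial_{w_l}+\beta_l)\partial_\eta^\beta$.
- The operator $\eta^\beta\partial_\eta^\beta$ is a polynomial in $\partial_w$ with constant coefficients.

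By the third fact, $v=\eta^\beta\partial_\eta^\beta U$ belongs to $C_b^\infty$. For $\beta\ne0$ it vanishes on $\partial\Omega$. Apply $\partial_\eta^\beta$ to (3). The terms in which all the derivatives fall on a single entry of $(DU,D^2U)$ add up to $\eta^{-\beta}\mathcal Lv$. All other terms lie in $C_b^\infty$, by the first two facts and the induction hypothesis. So $\eta^{-\beta}\mathcal Lv\in C_b^\infty$.

Now (4) and (5) give $|v|\le K\eta^\beta$ for some constant $K$. On a unit box in $\Omega$, the weight $\eta^\beta$ varies by a bounded factor. Schauder estimates up to the boundary therefore give $\eta^{-\beta}v\in C_b^\infty$, which completes the induction.

It follows that $U$ and $U_q$ extend as $C^N$ functions of $(q,\eta)$ to $[0,1]\times[0,\infty)^d$. At $\eta=0$, the map $(q,\eta)\mapsto x=-U_q\theta$ is injective. Its Jacobian there is triangular, with nonzero diagonal $(-U_{qq},s,\dots,s)$. So it is a $C^N$ change of coordinates near this segment, and the faces $q=1$ and $q=0$ become the graphs of $f^-$ and $f^+$. Also $R=U-qU_q$ is $C^N$.

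Finally, by continuity, $R=\min_q(U+qs)$ also holds at $\eta=0$. The waiting interval on the axis is therefore $(f^-(0),f^+(0))$, and this identifies its endpoints as $e^{\pm\tau}$. ∎

### 1.5 Moment equations

We eliminate $R$ by integrating against homogeneous solutions. This is in the spirit of Richardson's moments [20] and of the integral equations in [21].

Write $p=\sum_ly_l$ and $u=G-R$. In the sense of distributions,

$$2\mathcal Lu=2c(1+s)\mathbf 1_{\mathcal W}-\Big(\sum_lx_l^2\Big)\delta(s-1).$$

For $r\in\mathbb C$ let $\hat u_r(y)=\int u\,x_1^{-r-1}dx_1$. Splitting the integral at $x_1=1-p$ shows that $\hat u_r$ is $C^N$ up to $y=0$. Since $u$ has compact support in $x_1$, integration by parts gives

$$\Big(r(r-1)+\sum_ly_l^2\partial_{y_l}^2\Big)\hat u_r=2c\,I_r-J_r,$$

where

$$I_r=\int_{f^-(y)}^{f^+(y)}(1+p+t)\,t^{-r-1}dt,\qquad J_r=\Big((1-p)^2+\sum_ly_l^2\Big)(1-p)^{-r-1}.$$

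Let $[y^\alpha]$ denote a Taylor coefficient at $0$. For $|\alpha|\le N-2$, the coefficient of the left side is $(r(r-1)+n_\alpha)[y^\alpha]\hat u_r$. Hence

$$[y^\alpha]I_r=2(\tau+\sinh\tau)\,[y^\alpha]J_r\quad\text{for both roots of }r(r-1)+n_\alpha=0.\tag{6}$$

For $\alpha\ne0$, the coefficients $f_\alpha^\pm=[y^\alpha]f^\pm$ enter (6) through

$$(1+e^{-\tau})e^{-r\tau}f^+_\alpha-(1+e^{\tau})e^{r\tau}f^-_\alpha.$$

All other terms involve only $f^\pm_\beta$ with $\beta<\alpha$, meaning $\beta\le\alpha$ coordinatewise and $\beta\ne\alpha$. The two roots $r_1,r_2$ are distinct. The determinant of the two equations is, up to sign,

$$2(1+e^\tau)(1+e^{-\tau})\sinh\big((r_1-r_2)\tau\big).$$

So (6), started from $f_0^\pm=e^{\pm\tau}$, defines every $f_\alpha^\pm$ as a meromorphic function of $\tau\in\mathbb C$. Any finite number of these functions agree with the true Taylor coefficients for all small $\tau>0$. In the rest of this section and in Methods 1.6, $f^\pm$ denote the resulting formal series. No convergence is needed.

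**Lemma 9.** *Every $f_\alpha^\pm$ is holomorphic at $\tau=0$, and there $f^\pm=1-p$.*

*Proof.* Write $f^\pm=e^{m\pm\tau h}$, where $m$ and $h$ are formal series with constant terms $0$ and $1$. Then

$$\frac{I_r}\tau=\int_{-1}^1h\,\big(1+p+e^{m+\tau hv}\big)\,e^{-r(m+\tau hv)}dv.$$

Its coefficients are polynomials in those of $m$ and $h$, and they are entire in $\tau$. At $\tau=0$, equation (6) divided by $\tau$ reads

$$[y^\alpha]\,2h(1+p+e^m)e^{-rm}=4[y^\alpha]J_r.$$

The unknowns enter as $4h_\alpha+(2-4r)m_\alpha$. The system for two distinct roots is therefore invertible at $\tau=0$. By induction, all $m_\alpha$ and $h_\alpha$ are holomorphic there. Substitution shows that the solution at $\tau=0$ is

$$e^m=1-p,\qquad h=\frac{(1-p)^2+\sum_l y_l^2}{1-p}.\qquad∎$$

### 1.6 New frequencies in the Taylor series

Define the following functions of $\tau$ and the fields they generate:

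$$\xi_n=e^{i\sqrt{4n-1}\,\tau},\qquad \mathbb F_n=\mathbb C(\tau,e^\tau,\xi_1,\dots,\xi_n).$$

If $4n-1$ is squarefree, then $\xi_n$ is transcendental over $\mathbb F_{n-1}$. Indeed, square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ [22]. So $i\sqrt{4n-1}$ is not a rational combination of $1$ and the earlier exponents. The claim follows because distinct exponentials are linearly independent over $\mathbb C[\tau]$.

**Lemma 10.** *For every $\alpha$ we have $f^\pm_\alpha\in\mathbb F_{n_\alpha}$. If all $\alpha_l\ge2$ and $4n_\alpha-1$ is squarefree, then neither $f^+_\alpha$ nor $f^-_\alpha$ lies in $\mathbb F_{n_\alpha-1}$.*

*Proof.* Note that $\beta<\alpha$ implies $n_\beta\le n_\alpha$, with strict inequality when all $\alpha_l\ge2$. If $n_\alpha=0$, the roots are $0$ and $1$, and (6) has coefficients in $\mathbb F_0$.

Let $n=n_\alpha>0$, so that $k=|\alpha|\ge2$. The roots are $r_\pm=\frac12\pm\frac i2\sqrt{4n-1}$. With $(r)_j$ the rising factorial,

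$$\alpha!\,[y^\alpha]J_r=(r-1)_k+n\,(r+1)_{k-2}=(r+1)_{k-2}\big(r(r-1)+n\big)=0.$$

The integrand of $I_r$ has the antiderivative

$$\Psi_r(t)=-\frac{(1+p)t^{-r}}r+\frac{t^{1-r}}{1-r}.$$

Write $[y^\alpha]\Psi_r(f^-)=e^{r\tau}A_r$ and $[y^\alpha]\Psi_r(f^+)=e^{-r\tau}B_r$. Then

$$A_r=(1+e^\tau)f^-_\alpha+\cdots,\qquad B_r=(1+e^{-\tau})f^+_\alpha+\cdots,$$

where the omitted terms are polynomials in $e^{\pm\tau}$ and the $f_\beta^\pm$ with $\beta<\alpha$. Equation (6) becomes

$$B_{r_+}=e^\tau\xi_nA_{r_+},\qquad B_{r_-}=e^\tau\xi_n^{-1}A_{r_-}.\tag{7}$$

The first assertion follows by induction.

For the second assertion, the omitted terms lie in $\mathbb F_{n-1}$. Suppose that $f_\alpha^-\in\mathbb F_{n-1}$. Then $A_{r_\pm}\in\mathbb F_{n-1}$. Also $B_{r_+}-B_{r_-}\in\mathbb F_{n-1}$, since $f_\alpha^+$ cancels. By (7),

$$\xi_nA_{r_+}-\xi_n^{-1}A_{r_-}\in\mathbb F_{n-1}.$$

Transcendence of $\xi_n$ forces $A_{r_+}\equiv0$. But Lemma 9 gives, at $\tau=0$,

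$$A_r=B_r=[y^\alpha]\Big(-\frac{2(1-p)^{-r}}r+\frac{(1-p)^{1-r}}{r(1-r)}\Big)=-\frac{(r+1)_{k-2}\,(2r+2k-1)}{\alpha!}.$$

This is nonzero because $r$ is not real, a contradiction. Exchanging $A$ and $B$ proves the assertion for $f_\alpha^+$. ∎

The next proof adapts to several variables Hurwitz's observation [23] that an algebraic differential equation gives a recursion for Taylor coefficients. It also uses a classical fact [24]. If an integer quadratic polynomial has distinct roots and no prime divides all its values, then it takes squarefree values at infinitely many positive integers.

**Lemma 11.** *Neither formal series $f=f^\pm$ satisfies $P(y,(\partial^\gamma f)_\gamma)=0$ for a nonzero polynomial $P$ with constant complex coefficients.*

*Proof.* Suppose otherwise. After multiplying by a monomial in $y$, we may write the equation as $P[f]=0$ in terms of the derivatives $\vartheta^\gamma f$, where $\vartheta_l=y_l\partial_{y_l}$. Take $P$ of least degree in these arguments. This degree is positive, and by minimality the linearization of $P$ at $f$ is not zero. Write the linearization as

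$$\sum_{\delta\in\mathbb N^d}y^\delta\chi_\delta(\vartheta).$$

Each $\chi_\delta$ is a polynomial whose coefficients involve only finitely many $f_\beta$.

Choose a vector $\omega$ of positive integers such that $\omega\cdot\delta$ has a unique minimizer $\delta_0$ on $\{\delta:\chi_\delta\ne0\}$. To find one, take positive rationally independent weights, perturb them to rationals, and scale. Only finitely many $\delta$ can compete for the minimum, so the perturbation preserves uniqueness.

*Choice of a coefficient.* Pick $\rho\in|\omega|^2\mathbb N^d$ with $\chi_{\delta_0}(\rho)\ne0$, where $|\omega|^2=\sum_l\omega_l^2$. For positive integers $t$, put $\alpha=t\omega+\rho$. Then $\chi_{\delta_0}(\alpha)\ne0$ for all large $t$.

The quadratic $Q(t)=4n_\alpha-1$ has second difference $8|\omega|^2$, and $Q(0)\equiv-1\pmod{4|\omega|^2}$. So no prime divides all its values. If it had a double root, it would be the square of an integer polynomial, which contradicts $Q\equiv3\pmod4$. We may therefore take $t$ arbitrarily large with $Q(t)$ squarefree. Put $n=n_\alpha$.

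*Which coefficients can contribute.* The coefficient of $y^{\alpha+\delta_0}$ in $P[f]$ involves only $f_\beta$ with $\beta=\alpha+\delta_0-\delta$ and $\delta\ge0$. We claim that, for large $t$,

$$\omega\cdot\delta>\omega\cdot\delta_0\quad\Longrightarrow\quad n_\beta<n.\tag{8}$$

Lowering $\delta$ does not decrease $n_\beta$. It thus suffices to treat the finitely many $\delta$ with $0<\omega\cdot(\delta-\delta_0)\le\max_l\omega_l$. For each of these,

$$n_\beta-n=-2t\,\omega\cdot(\delta-\delta_0)+O(1),$$

which is negative for large $t$. This proves (8).

*The contradiction.* Split $f=f^{\rm low}+f^{\rm high}$, where $f^{\rm low}$ contains the terms with $n_\beta<n$. By (8), the contributing monomials of $f^{\rm high}$ have exponents within a bounded distance of $\alpha$. For large $t$, no product of two of them divides $y^{\alpha+\delta_0}$. Also for large $t$, the linearizations at $f$ and at $f^{\rm low}$ have the same $\chi_\delta$ whenever $\omega\cdot\delta\le\omega\cdot\delta_0$. Among these, only $\chi_{\delta_0}$ is nonzero. Expanding $P$ about $f^{\rm low}$ gives

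$$0=[y^{\alpha+\delta_0}]P[f^{\rm low}]+\chi_{\delta_0}(\alpha)\,f_\alpha.$$

By Lemma 10, the first term and the nonzero factor $\chi_{\delta_0}(\alpha)$ lie in $\mathbb F_{n-1}$. Hence $f_\alpha\in\mathbb F_{n-1}$. All $\alpha_l\ge2$ and $4n-1$ is squarefree, so this contradicts Lemma 10. ∎

### 1.7 Proof of Theorem 2

Fix a surface and a nonzero integer polynomial $P$. By Lemma 11, some coefficient of the formal series $P(y,(\partial^\gamma f^\pm)_\gamma)$ is a nonzero meromorphic function of $\tau$. Choose a small $\tau>0$ at which it is finite and nonzero, and at which Lemma 8 and (6) hold to the required order. For the corresponding parameters $\pi_0$, which have $\sigma_l=1$, the true surface violates $P=0$ at some point of the open orthant.

For general parameters $\pi=(c,\sigma)$, parametrize the surface by $x=s_\pm(w;\pi)\theta(w)$. Let $\Delta(w;\pi)=\det(\partial y/\partial w)$. The surface is locally a smooth graph over $y$ exactly where $\Delta\ne0$. At such points the chain rule gives

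$$P\big(y,(\partial^\gamma f)_\gamma\big)=H_P(w;\pi)/\Delta(w;\pi)^j$$

for some integer $j$. By Lemma 7, $\Delta$ and $H_P$ are analytic on $\mathbb R^d\times(0,\infty)^{M+1}$.

We have found a point $(w_0;\pi_0)$ where $\Delta H_P\ne0$. The zero set of $\pi\mapsto(\Delta H_P)(w_0;\pi)$ is therefore Lebesgue-null. It meets the half-line $\{\sigma_1=\dots=\sigma_M=1\}$ in a discrete set. For $\pi$ outside this zero set, the analytic function $w\mapsto\Delta H_P$ vanishes on no open set. So graph points are dense, and $P=0$ holds on no open piece of the surface.

Now take the union of the zero sets over the countably many $P$, the two surfaces, and all numberings of the locations. For equal drift-rates the surfaces depend only on $c/\mu^2$, by a change of time scale. This proves the theorem. ∎

### 1.8 Networks, pools and summaries

*Proof of Theorem 3.* Let $\Sigma$ be either surface. By Lemma 6, it suffices to prove a local statement: no network $S$ of arity at most $M-2$, defined on an open set $O$, is constant on $\Sigma\cap O$ and non-flat at a point of $\Sigma\cap O$.

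Suppose there is one, and use the variables $x$. Let $j\ge1$ be least such that some derivative of $S$ of order $j$ is not identically zero on $\Sigma\cap O$. Then some derivative $\tilde S$ of order $j-1$ is constant on $\Sigma\cap O$ and has nonzero gradient on an open piece of it. Shrink this piece to a graph $x_1=f(y)$. On it, $\partial_{x_1}\tilde S\ne0$.

By implicit differentiation, the derivatives of $f$ of orders $1$ to $N$ are fixed rational functions over $\mathbb Q$ of the derivatives of $S$ of order at most $N+j$. The denominators are powers of $\partial_{x_1}\tilde S$. By the chain rule, these derivatives of $S$ are fixed integer polynomials in three kinds of quantities:

- the numbers $1/x_l$;
- the weights of the affine units;
- the derivatives of order at most $N+j$ of the nonlinear units, evaluated at their arguments.

There are $O(N^{M-2})$ such quantities. However, $f$ has $\binom{N+M-1}{M-1}-1$ derivatives of orders $1$ to $N$. For large $N$ there are more rational functions than variables, so the functions are algebraically dependent over $\mathbb Q$. This gives a nonzero integer polynomial identity among the derivatives of $f$ on the whole piece, contrary to Theorem 2.

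For sufficiency, use zero thresholds and

$$S_\pm=\log\frac{s}{s_\pm(w)}=Z_1-\log\big(M\theta_1(w)s_\pm(w)\big).$$

The last term is one analytic unit with the $M-1$ arguments $w$. ∎

*Proof of Corollary 4.* By Lemma 6, $S$ is constant on the surface. At the given point $\nabla\psi\ne0$. After renumbering the pools, the level set of $\psi$ is locally $F_k=\tilde\psi(F_1,\dots,F_{k-1})$ with $\tilde\psi$ smooth. The statistic $F_k-\tilde\psi(F_1,\dots,F_{k-1})$ vanishes on the surface near that point. Its gradient there is a nonzero multiple of $\nabla S$. It is computed by a network of arity $\max(1,k-1)$. The local statement above gives $\max(1,k-1)\ge M-1\ge2$, so $k\ge M$. ∎

*Proof of Theorem 5.* Number the locations so that $I=\{3,\dots,M\}$, and write $v=(x_3,\dots,x_M)$. Take a local graph $x_1=f(x_2,v)$ of $\Sigma_+$. The determinant

$$\det\big(\partial_{x_2}^{\,i}\partial_{x_j}f\big)_{0\le i\le M-3,\ 3\le j\le M}$$

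is a nonzero integer polynomial in the derivatives of $f$. By Theorem 2 it is nonzero at some point $(x_2^0,v^0)$. The map

$$v\mapsto\big(\partial_{x_2}^{\,i}f(x_2^0,v)\big)_{0\le i\le M-3}$$

is then injective on a small ball around $v^0$.

This ball has dimension $M-2$. By invariance of domain, $F$ takes the same value at two distinct points $v,v'$ of it. The functions $f(\cdot,v)$ and $f(\cdot,v')$ have different derivatives at $x_2^0$, so they differ at some $x_2$ arbitrarily close to $x_2^0$. Choose $x_1$ strictly between their two values. If the ball is small enough, the states $(x_1,x_2,v)$ and $(x_1,x_2,v')$ lie on opposite sides of $\Sigma_+$. One is in $\mathcal W$ and the other is in $\mathcal D_+$.

Finally, given $M-3$ continuous pools, let $F$ consist of their partial sums over $I$. The two states then have identical pools and different optimal actions. ∎
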